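\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ce}[1]{\lceil #1\rceil}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Periodicity of optimal quaternary code designs and the maximum resolution of large $(1/64)$th-fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phoa (2012) described the words of a $(1/64)$th-fraction quaternary code (QC) design and showed how one such design generates a periodic family. Which designs are optimal was left open. The present paper finds the maximum generalized resolution of a $2^{(2n+6)-6}$ QC design, including its fractional part, for every $n\ge60$. The same formula is an upper bound for every $n$. For a general $(1/4)^p$th-fraction with $p\ge2$ and $n\ge p(4^p-2)$, the optimal QC designs are shown to be periodic under both the resolution and the aberration criteria. In this range their resolution is at most $\log_2p$ below that of the best regular design, and it is strictly higher for a proportion of at least $2/3-(p+2)2^{-p}$ of the sizes. For each $p\ge3$, an infinite family of QC designs is shown to have less aberration than all regular designs of the same size.
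\end{abstract}

\section{Introduction}

Two-level fractional factorial designs are commonly ranked by resolution and aberration. Deng and Tang (1999) and Tang and Deng (1999) extended both criteria to nonregular designs, and Xu and Wong (2007) showed that linear codes over $Z_4$ are a convenient source of good nonregular designs. These are called QC designs.

The theory of QC designs of a fixed fraction has advanced one fraction at a time. Phoa and Xu (2009) found the optimal quarter-fractions. Zhang et al.\ (2011) described the words of $(1/8)$th- and $(1/16)$th-fractions, and Phoa, Mukerjee and Xu (2012) maximized their resolution. Phoa (2012) described the words of $(1/64)$th-fractions in his Theorem~3. His Theorem~4 computes the change in resolution when all 63 nonzero vectors are adjoined to a given design, but it does not say whether the resulting designs are optimal. The complementary set theory of Mukerjee and Tang (2013) treats the opposite situation of nearly saturated designs.

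Two other lines of work are close to ours. Chen and Wu (1991) proved that optimal regular designs of a fixed fraction are eventually periodic. In coding theory, the integer part of the resolution of a QC design is the minimum Lee distance of a free code of rank $p$ over $Z_4$. Tang and Suprijanto (2026) report the largest such distance for $p=2$ and locate it within 2 for $p=3$. They conjecture that it is always within a linear function of $p$ of the Plotkin bound. The fractional part of the resolution is not determined by the Lee distance.

This paper passes from the periodicity of a given design to the optimum over all QC designs of a given size. Section~2 fixes the notation. Section~3 contains three theorems on a general $(1/4)^p$th-fraction, one of which confirms the above conjecture for all lengths at least $p(4^p-1)$. Section~4 gives the maximum resolution of $(1/64)$th-fractions for $n\ge60$ and compares it with that of regular designs. Section~5 is a summary, and all proofs are collected in Section~6.

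\section{Definitions and notation}

Let $V$ be an $n\times p$ matrix over $Z_4$, and put $m=n+p$ and $M=4^p$. Applying the Gray map
\[
0\to(1,1),\qquad 1\to(1,-1),\qquad 2\to(-1,-1),\qquad 3\to(-1,1)
\]
to the code generated by $(V,I_n)$ gives a design $D$ with $4^n$ runs and $2m$ factors. As in Phoa (2012), a \emph{QC design} means a design of this form. Designs obtained by branching or by deleting columns are not considered.

The aliasing index $\rho(S)$ of a set $S$ of columns is the absolute value of the mean of their entrywise product. Let $A_k=\sum_{|S|=k}\rho(S)^2$. Minimum aberration means sequential minimization of $A_1,A_2,\ldots$. If $d$ is the least $k\ge1$ with $A_k>0$, the generalized resolution is
\[
R(D)=d+1-\max_{|S|=d}\rho(S).
\]
We write $R_p(n)$ for its maximum over all $V$.

Let $u_1,\ldots,u_m\in Z_4^p$ be the $p$ unit vectors followed by the rows of $-V$, and let $\Omega=2Z_4^p$. For $y\in Z_4^p$, let $w(y)$ be the Lee weight of $(u_1\cdot y,\ldots,u_m\cdot y)$, where $0,1,2,3$ have Lee weights $0,1,2,1$. Let $T(y)$ be the set of positions in which this vector is odd, and put $\omega(y)=|T(y)|$. Then
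\[
w(2y)=2\omega(y),\qquad w(y)\equiv\omega(y)\pmod 2 .
\]
We call $D$ \emph{unnested} if $T(y')\not\subseteq T(y)$ whenever $y,y'\notin\Omega$ and $y\not\equiv y'\pmod2$.

\begin{lemma}\label{words}
We have $A_k=\#\{y\ne0:w(y)=k\}$. Let $d=\min_{y\neq 0}w(y)$ and $\omega^*=\min\{\omega(y):w(y)=d\}$. If $\omega^*=0$, then $R(D)=d$. Otherwise
\[
R(D)\le d+1-2^{-\fl{(\omega^*-1)/2}},
\]
with equality if $D$ is unnested.
\end{lemma}

This lemma is only a tool. Its first assertion is the duality of Hammons et al.\ (1994), and the rest parallels the word counts for $p\le3$ cited above.

Let $f(u)$ be the number of $j$ with $u_j=u$, and put $F(u)=f(u)+f(-u)$. With $\ii=\sqrt{-1}$,
\begin{equation}\label{wF}
2w(y)=\sum_{u\neq0}F(u)\,(1-\re\ii^{u\cdot y}).
\end{equation}
Conversely, let $F$ be a nonnegative integer function on the nonzero vectors that satisfies $F(-u)=F(u)$ and takes even values on $\Omega$. It comes from a list of $m=\frac12\sum F(u)$ vectors. If $w(y)>0$ for all $y\ne0$, the list contains a basis of $Z_4^p$, so after a change of basis it defines a QC design.

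\begin{example}\label{hept}
Let $V$ have rows $(1,1,2)$, $(1,2,1)$, $(1,3,3)$ and $(2,1,3)$, as in Example~4 of Phoa (2012). Then $w$ takes the values $6$, $8$ and $10$ at $42$, $7$ and $14$ nonzero vectors, respectively. Also $\omega(y)=4$ for all $y\notin\Omega$, so $R(D)=6.5$.
\end{example}

The defining words of a regular $2^{2m-2p}$ design form a binary linear code of length $2m$ and dimension $2p$. By the bound of Griesmer (1960), its resolution is at most
\[
d_G(m)=\max\{d:g(d)\le2m\},\qquad\text{where }g(d)=\sum_{e=0}^{2p-1}\ce{d/2^e}.
\]

\section{Some theorems on optimal quaternary-code designs of a general fraction}

Averaging $w$ gives the Plotkin bound $\fl{R_p(n)}\le mM/(M-1)$. The first theorem compares the optimum with this bound and with regular designs.

\begin{theorem}\label{lower}
Let $p\ge2$ and $n\ge p(M-2)$.
\begin{enumerate}
\item[(a)] $\fl{R_p(n)}\ge\fl{mM/(M-1)}-p$.
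\item[(b)] $R_p(n)\ge d_G(m)-\fl{\log_2p}$.
\item[(c)] Among any $M-1$ consecutive values of $n$ in this range, a proportion of at least $2/3-(p+2)2^{-p}$ satisfy $R_p(n)>d_G(m)$. For these $n$, some QC design has higher resolution than every regular design of the same size.
\end{enumerate}
\end{theorem}

Part (a) is Conjecture~5.1 of Tang and Suprijanto (2026), with their constants $a=1$ and $b=0$, for lengths $m\ge p(M-1)$. The construction behind the theorem adapts that of Solomon and Stiffler (1965), who delete subspaces from copies of a simplex code. The additional difficulty over $Z_4$ is that $F$ must be even on $\Omega$.

Let $D^+$ be obtained from $D$ by adjoining each nonzero vector of $Z_4^p$ as a new row of $V$. For $p=3$ this is the operation in Theorem~4 of Phoa (2012). The next theorem shows that for large $n$ it preserves optimality, and that it produces every optimal design. Lists $u_1,\ldots,u_m$ that differ only by order, signs and a change of basis are identified.

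\begin{theorem}\label{period}
Let $p\ge2$ and $n\ge p(M-2)$. The maximum resolution QC designs with $4^{n+M-1}$ runs are exactly the designs $D^+$, where $D$ is a maximum resolution QC design with $4^n$ runs. The same holds for minimum aberration. If $R_p(n)=d+1-\rho$ with $d$ an integer and $0<\rho\le1$, then
\[
R_p(n+M-1)=\begin{cases}d+M,&\rho=1,\\ d+M+1-2^{-M/4}\rho,&\rho<1.\end{cases}
\]
\end{theorem}

The advantage established in Theorem~\ref{lower}(c) comes from partial aliasing. From $p=3$ onward, QC designs can also win under the aberration criterion at arbitrarily large sizes.

\begin{theorem}\label{aberr}
Let $p\ge3$, $j\ge1$, $m=3M/32+1+j(M-1)$ and $d=3M/32+jM$. There is a $2^{2m-2p}$ QC design with $A_k=0$ for $1\le k<d$ and $A_d=M-22$. Every regular design of this size has resolution below $d$ or has $A_d\ge M-21$. Hence the QC design has less aberration than every regular design.
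\end{theorem}

\begin{example}
For $p=3$ and $j=1$, the QC design is the $2^{140-6}$ design in Example~5 of Phoa (2012). It has $A_{70}=42$. Regular designs of this size can also reach resolution 70, but they then have at least 43 words of length 70.
\end{example}

\section{The maximum resolution of $(1/64)$th-fraction QC designs}

In this section $p=3$. Write $m=n+3=63j+r$ with $0\le r\le62$, and take $d_r$ and $\nu_r$ from Table~\ref{tab}. Define
\[
R^*(n)=\begin{cases}
64j+d_r,& r\in\{0,1,16,24,32,40,48\},\\
64j+d_r+1-2^{-(16j+\nu_r)},&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{main}
For every $n\ge1$, every $2^{(2n+6)-6}$ QC design has resolution at most $R^*(n)$. For every $n\ge60$ the bound is attained, so that $R_3(n)=R^*(n)$.
\end{theorem}

Five explicit types of design suffice to attain the bound. They are named in Table~\ref{tab} and described at the end of Section~\ref{pfmain}.

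\begin{table}[t]
\centering\small
\caption{Constants for Theorem~\ref{main}. The columns $L_r$, $\delta_r$, $\omega_r$ and Type are used in the proof.}\label{tab}
\medskip
\begin{tabular}{rrr|rrrc||rrr|rrrc}
\hline
$r$&$d_r$&$\nu_r$&$L_r$&$\delta_r$&$\omega_r$&Type&$r$&$d_r$&$\nu_r$&$L_r$&$\delta_r$&$\omega_r$&Type\\ \hline
0&0&--&0&1&--&A& 32&32&--&4&1&--&A\\
1&0&--&8&1&--&A& 33&32&9&12&1&4&A\\
2&0&3&16&1&8&P& 34&32&15&20&1&16&P\\
3&1&2&17&1&5&T& 35&34&9&14&2&4&B\\
4&2&3&18&2&8&P& 36&34&15&22&2&16&P\\
5&4&1&12&3&4&A& 37&36&11&16&3&8&A\\
6&4&3&20&3&8&P& 38&37&9&17&3&3&C\\
7&6&1&14&4&4&B& 39&38&10&18&4&6&B\\
8&6&3&22&4&8&P& 40&40&--&12&5&--&A\\
9&8&3&16&5&8&A& 41&40&11&20&5&8&A\\
10&8&7&24&5&16&P& 42&41&11&21&5&7&C\\
11&10&2&18&6&6&B& 43&42&11&22&6&8&B\\
12&10&7&26&6&16&P& 44&44&11&16&7&8&A\\
13&12&3&20&7&8&A& 45&44&13&24&7&12&A\\
14&13&3&21&7&7&C& 46&45&13&25&7&11&C\\
15&14&3&22&8&8&B& 47&46&13&26&8&12&B\\
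16&16&--&16&9&--&A& 48&48&--&20&9&--&A\\
17&16&5&24&9&12&A& 49&48&15&28&9&16&A\\
18&16&7&32&9&16&P& 50&49&13&29&9&11&C\\
19&18&5&26&10&12&B& 51&50&15&30&10&16&P\\
20&18&7&34&10&16&P& 52&52&13&24&11&12&A\\
21&20&7&28&11&16&A& 53&52&15&32&11&16&A\\
22&21&5&29&11&11&C& 54&54&13&26&12&12&B\\
23&22&6&30&12&14&B& 55&54&15&34&12&16&B\\
24&24&--&24&13&--&A& 56&56&15&28&13&16&A\\
25&24&7&32&13&16&A& 57&56&15&36&13&16&A\\
26&25&7&33&13&15&C& 58&58&14&30&14&14&B\\
27&26&7&34&14&16&B& 59&58&17&38&14&20&B\\
28&28&7&28&15&16&A& 60&60&15&32&15&16&A\\
29&28&7&36&15&16&A& 61&61&15&33&15&15&C\\
30&29&9&37&15&19&C& 62&62&15&34&16&16&B\\
31&30&9&38&16&20&B& &&&&&&\\ \hline
\end{tabular}
\end{table}

Binary linear codes of dimension 6 attain the Griesmer bound for all distances at least 33 [Baumert and McEliece (1973)]. So for $n\ge60$ the best regular resolution is $d_G(m)$. Evaluating $g$ shows that $d_G(m)=64j+d_r+1$ for the ten residues in part (c) below, and $d_G(m)=64j+d_r$ for all others.

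\begin{corollary}
Let $n\ge60$. Compared with the best regular $2^{(2n+6)-6}$ design, the best QC design has
\begin{enumerate}
\item[(a)] higher resolution for the 46 residues $r$ not listed below;
\item[(b)] equal resolution for $r=0,1,16,24,32,40,48$;
\item[(c)] lower resolution, by $2^{-(16j+\nu_r)}$, for $r=8,12,20,30,31,36,46,47,55,59$.
\end{enumerate}
\end{corollary}

\begin{example}
Repeated application of $D\mapsto D^+$ to Example~\ref{hept} gives the family of Phoa (2012), with $m=63j+7$ and resolution $64j+7-2^{-(16j+1)}$. By Theorem~\ref{main}, each member has maximum resolution among QC designs.

Now take $m=77$, so that $j=1$ and $r=14$. The optimal $2^{154-6}$ QC design has resolution $78-2^{-19}$, and the best regular design has resolution 77. The periodic extension of the code of length 14 in Table~3 of Tang and Suprijanto (2026) has words of length 76.
\end{example}

\section{Summary}

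For $(1/64)$th-fraction QC designs, the maximum resolution problem is now solved for all $n\ge60$. For $n<60$, Theorem~\ref{main} gives only an upper bound. For general $p$, Theorem~\ref{period} reduces both optimality problems for all large $n$ to $M-1$ consecutive sizes, and Theorem~\ref{lower} locates the integer part of the maximum resolution within $p$. We have not found its exact value for $p\ge4$. In particular, we do not know whether $\fl{R_p(n)}$ can exceed $d_G(m)$ for some $p\geq 4$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{words}}

We use a complex form of the Gray map, as do Mukerjee and Tang (2013). Let $\zeta=e^{\pi\ii/4}$. The two Gray coordinates of $x$ are $2^{-1/2}(\zeta^{s}\ii^{x}+\zeta^{-s}\ii^{-x})$ for $s=-1,1$, and their product is $\ii^{2x}$. The dual of the code generated by $(V,I_n)$ is $K=\{(u_j\cdot y)_j:y\in Z_4^p\}$.

Suppose that $S$ contains both columns at the positions in $U$, the single column indexed by $s_j$ at each position $j\in T$, and no others. Let $K(T,U)$ consist of those $v\in K$ that equal $\pm1$ on $T$, $2$ on $U$ and $0$ elsewhere. Each such $v$ has Lee weight $|S|$. Expanding the product of the columns and averaging over the runs gives
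\[
\rho(S)=2^{-|T|/2}\Bigl|\sum_{v\in K(T,U)}\zeta^{\sum_{j\in T}s_jv_j}\Bigr|.
\]
The summands are orthogonal as functions of $s\in\{\pm1\}^T$. Hence $\sum_s\rho(S)^2=|K(T,U)|$, which proves the formula for $A_k$.

Suppose that $K(T,U)$ is nonempty. If $T$ is empty, then $\rho(S)=1$. Otherwise $K(T,U)$ is a coset of the group of even vectors of $K$ supported in $T$. So it has either two elements $\pm v$ or at least four, and it has two if $D$ is unnested. With two elements,
\[
\max_s\rho(S)=2^{1-|T|/2}\max_s\bigl|\cos(\tfrac\pi4\textstyle\sum_j s_jv_j)\bigr|=2^{-\fl{(|T|-1)/2}}.
\]
With four or more, $\max_s\rho(S)^2\ge2^{2-|T|}$, so the maximum is at least as large. \qed

\subsection{Proof of Theorem~\ref{lower}}

For an integer $d\ge pM$, put $t=\ce{2d/M}\ge2p$ and $b=tM-2d$. Let $I\subseteq\{1,\ldots,2p-1\}$ be defined by $b=\sum_{e\in I}2^e$. Then
\begin{equation}\label{gd}
g(d)=t(M-1)-\sum_{e\ge1}\fl{b/2^e}=2d-t+|I|.
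\end{equation}

We build a list of subgroups of $Z_4^p$ by going through $I$ in increasing order. Let $e$ be the least element not yet treated.
\begin{itemize}
\item If $e\ge p$, take a subgroup of order $2^e$ that contains $\Omega$.
\item If $e<p$ and the next element $e'$ of $I$ satisfies $e'\le2e$, treat both at once. Choose $B\cong Z_4^{e'-e}\times Z_2^{2e-e'}$ and take $B$ and $B\cap\Omega$. Their orders are $2^{e'}$ and $2^e$.
\item Otherwise call $e$ \emph{isolated}, and take two copies of a subgroup of order $2^{e-1}$.
\end{itemize}
Let $\iota(d)$ be the number of isolated elements. An isolated $e$ satisfies $e<p$ and $I\cap(e,2e]=\emptyset$. Hence the $k$th one is at least $2^k-1$, and $\iota(d)\le\log_2p$. Since $e+1\notin I$ for isolated $e$, the list has $\kappa=|I|+\iota(d)\le2p-1$ members $B_1,\ldots,B_\kappa$. Their orders add up to $b$, and $\sum_l1_{B_l}\equiv\kappa\pmod2$ on $\Omega$.

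Choose $\varepsilon\in\{0,1\}$ with $\varepsilon\equiv t-\kappa\pmod 2$. Let $\theta$ be a nontrivial $\pm1$ character of $\Omega$, extended by zero. On the nonzero vectors put
\[
F=t-\sum_l1_{B_l}-\varepsilon\theta .
\]
This function is symmetric, nonnegative and even on $\Omega$. Its sum is $2d-t+\kappa+\varepsilon$, which is the least even integer not below $g(d)+\iota(d)$. For $y\ne0$, (\ref{wF}) gives
\begin{equation}\label{SS}
2w(y)=2d+\sum_l|B_l|\,1_{B_l^\perp}(y)+\varepsilon\sum_{u\in\Omega}\theta(u)\ii^{u\cdot y}\ge2d,
\end{equation}
because the last sum is $0$ or $2^p$. Adjoining further vectors cannot decrease $w$. So a QC design with all $w(y)\ge d$ exists whenever $g(d)+\iota(d)\le2m$.

Since $m\ge p(M-1)$, this condition holds for $d=pM$. Let $\underline d\ge pM$ be the largest $d$ for which it holds. As $g$ is strictly increasing, $\underline d\ge d_G(m)-\fl{\log_2p}$, which proves (b). The condition fails at $\underline d+1$, so by (\ref{gd}) we have $2m\le2(\underline d+1)(1-1/M)+2p-2$. That is,
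\begin{equation}\label{slack}
mM-\underline d(M-1)\le pM-1 .
\end{equation}
Thus $mM/(M-1)<\underline d+p+1$, which proves (a).

Next we show that every design with $d=\min_{y\neq0} w(y)\ge\underline d$ is unnested. Each nonzero $u_j$ contributes $M$ to $\sum_yw(y)$. By (\ref{slack}),
\begin{equation}\label{excess}
E:=\sum_{y\ne0}(w(y)-d)<pM\le d.
\end{equation}
So $w(y)<2d$ for all $y$. A nested pair $T(y')\subseteq T(y)$ would give $w(2y)=w(2y')+w(2y-2y')\ge2d$, which is impossible.

For (c), take $d=d_G(m)$. Call $b$ \emph{good} if $\iota(d)=0$ and $I$ has an element at most $p$. For good $b$ the construction applies to $d$, and some $B_l$ lies in $\Omega$. Then $B_l^\perp\supseteq\Omega$, so (\ref{SS}) gives $w(y)>d$ for all nonzero $y\in\Omega$. For $y\notin\Omega$ we have $\omega(y)\ge d/2\ge3$. Lemma~\ref{words} now gives $R(D)>d$.

It remains to count. The difference $\ell(b)=g(d+1)-g(d)$ equals $\min I$ if $b\ne0$, and $2p$ if $b=0$. The distances $d$ and $d+M/2$ have the same $b$, and $g(d+M/2)-g(d)=M-1$ is odd. Hence exactly $\ell(b)$ out of any $M-1$ consecutive values of $m$ lead to a given $b$.

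If $b$ is not good, then either $2^{p+1}$ divides $b$, or some $e\in I$ with $e<p$ has $I\cap(e,2e]=\emptyset$. The sum of $\ell(b)$ over the first kind is $(p+2)2^{p-1}-1$. For a fixed $e$, its sum over the second kind is $2^{2p-1-2e}(2^e-1)$, and these numbers add up to less than $M/3$. So the proportion that is not good is at most
\[
\frac{M/3+(p+2)2^{p-1}-1}{M-1}\le\frac13+(p+2)2^{-p}.
\]
This proves (c). \qed

\subsection{Proof of Theorem~\ref{period}}

Passing from $D$ to $D^+$ adds $2$ to $F(u)$ for $u\ne0$. It adds $M$ to $w(y)$ for $y\ne0$, and $M/2$ to $\omega(y)$ for $y\notin\Omega$. An optimal design under either criterion maximizes $d=\min_{y\neq0} w(y)$.

Consider a design with $m+M-1$ vectors that maximizes $d$. Then $d\ge pM+M$, and $E<pM$ by (\ref{excess}). Fourier inversion of (\ref{wF}) gives, for $u\ne0$,
\[
\frac M2F(u)=d-\sum_{y\ne0}(w(y)-d)\re\ii^{u\cdot y}\ge d-E>M .
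\]
Thus $F-2$ is nonnegative, and it defines a design $D$ with $m$ vectors and minimum weight $d-M$. Hence $D\mapsto D^+$ maps the designs maximizing $d$ at size $m$ onto those maximizing $d$ at size $m+M-1$.

The map shifts the wordlength pattern by $M$, so it preserves the ordering by aberration. All these designs are unnested, and they have $\omega^*=0$ or $\omega^*\ge pM/2\ge3$. By Lemma~\ref{words}, the largest aliasing index of a shortest word stays equal to 1 in the first case. In the second case it is below 1 and is multiplied by $2^{-M/4}$. So the ordering by resolution is also preserved, and the formula follows. \qed

\subsection{Proof of Theorem~\ref{aberr}}

A multiset of points in a binary projective space is \emph{$\Delta$-divisible} if the number of its points off each hyperplane is a multiple of $\Delta$. If $\Delta$ is even, its restriction to a hyperplane is $(\Delta/2)$-divisible. This follows by comparing the three hyperplanes through a subspace of codimension two. The points of a 2-divisible multiset sum to zero.

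\begin{lemma}\label{div}
An $8$-divisible multiset of $35$ points has at most $20$ distinct points.
\end{lemma}

\begin{proof}
We may assume that the ambient dimension is large. We first show that a 4-divisible multiset of 11 points consists of a plane and four copies of one point, which may lie in the plane. Such multisets are classified by K\"orner and Kurz (2023), but we give a proof because the same argument is needed again.

A hyperplane contains 3, 7 or 11 of the points. Call it small if it contains 3. These three points sum to zero, so they form a line of points of multiplicity one. A small hyperplane exists, since on average $5.5$ points lie off the kernel of a linear form. If a point has multiplicity at most 3, the average over the forms vanishing at it is at least 4, and the zero form is among them. So the point lies in a small hyperplane and has multiplicity one.

Any two of the lines arising from small hyperplanes meet, because a line meets every hyperplane. Given a point $Q$ on one of these lines, choose a hyperplane of its small hyperplane that meets the line only in $Q$. The three hyperplanes through it have point counts adding up to $13=3+3+7$. So a second such line meets the first exactly in $Q$. The lines are therefore not concurrent, and so they lie in one plane and cover six or seven of its points. The rest of the multiset is a single point of multiplicity five or four. In the first case the zero sum shows that it is the seventh point of the plane. This proves the claim.

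Now take 35 points. A hyperplane contains 11, 19, 27 or 35 of them, since three points cannot be 4-divisible. Call it small if it contains 11. By the same averaging, a point of multiplicity at most 3 lies in a small hyperplane. It therefore has multiplicity one and lies in the plane formed by the points of odd multiplicity in that hyperplane. Any two of these planes share a line, because a plane meets every hyperplane in at least a line.

Let a small hyperplane contain the plane $\Pi$ and four copies of $Q$, and let $\lambda$ be a line of $\Pi$ that misses $Q$. Choose a hyperplane of the small hyperplane that meets the multiset exactly in $\lambda$. The three hyperplanes through it have point counts adding up to $41=11+11+19$. So another of the planes meets $\Pi$ exactly in $\lambda$. There are at least four choices of $\lambda$, so the planes have no common line. Planes that meet pairwise in lines, with no common line, lie in a projective 3-space. Hence the number $s$ of points of multiplicity one is at most 15. The number of distinct points is at most $s+(35-s)/4\le20$.
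\end{proof}

Put $t=2j+1$, so that $2d=tM-13M/16$. By (\ref{gd}), $2m=2d-t+3=g(d)$.

Let $X\subset Z_4^3$ consist of the 14 vectors $\pm u_1,\ldots,\pm u_7$ of Example~\ref{hept}, and let $w_0$ be the weight function of that example. Let $\mu$ equal 3 at $0$, equal 0 on $X$, and equal 1 elsewhere on $Z_4^3$. Then $\sum\mu=52$, and $\sum_{u'}\mu(u')\re\ii^{u'\cdot y'}=2w_0(y')-12$ for $y'\ne0$. Write $u=(u',u'')$ with $u'\in Z_4^3$, and put $F(u)=t-\mu(u')$ for $u\ne0$. This function is symmetric, nonnegative and even on $\Omega$, and its sum is $2m$. By (\ref{wF}), for $y=(y',y'')\ne0$,
\[
w(y)=\begin{cases}d+(M/64)(w_0(y')-6),&y''=0,\\ d,&y''\ne0.\end{cases}
\]
Exactly 21 vectors have $w(y)>d$, so $A_d=M-22$.

Now take a regular design of resolution at least $d$. Its defining code has length $g(d)$, so it has minimum distance $d$ and no zero coordinate. Ward (1998) proved that if a binary linear code meets the Griesmer bound and $2^e$ divides its minimum distance, then $2^e$ divides all its weights. Here all weights are therefore multiples of $M/32$.

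Regard the nonzero codewords $v$ as projective points, with multiplicities $(32/M)(\mathrm{wt}(v)-d)$. The total is $(32/M)(mM-d(M-1))=35$. The total off a hyperplane is $8(2m+f-2d)$, where $f$ is the number of coordinates whose kernel is that hyperplane. By Lemma~\ref{div}, at most 20 codewords have weight above $d$. Hence $A_d\ge M-21$. \qed

\subsection{Proof of Theorem~\ref{main}}\label{pfmain}

\paragraph{Reduction to the Fano plane.}
Consider a design with $p=3$ and no $u_j$ equal to zero. Label both the points $c$ and the lines $a$ of the Fano plane by nonzero binary triples, with $c\in a$ when $c\cdot a$ is even. The three lines through a point form its \emph{pencil}. Let $N_c$ count the $u_j\equiv c\pmod2$, let $z_c$ count the $u_j=2c$, and put $N=\sum N_c$. For $y\equiv a\pmod2$, the value $\omega(y)$ equals $\omega(a)=\sum_{c\notin a}N_c$, which we call the weight of the line $a$. Counting incidences gives
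\begin{equation}\label{inc}
\sum_a\omega(a)=4N,\qquad N=N_c+\tfrac12\sum_{a\ni c}\omega(a).
\end{equation}

View $a$ also as an element of $Z_4^3$. For $c\in a$, let $\sigma_c(a)$ be the sum of the signs $\ii^{u_j\cdot a}$ over the $u_j\equiv c\pmod 2$. Then
\[
w(a+2v)=m-\sum_cz_c(-1)^{c\cdot a}-\sum_{c\in a}(-1)^{c\cdot v}\sigma_c(a).
\]
Let $d^\circ=\min_{y\notin\Omega}w(y)$, and define
\[
h(a)=m-d^\circ-\sum_cz_c(-1)^{c\cdot a},\qquad
\gamma(a)=\max_v\sum_{c\in a}(-1)^{c\cdot v}\sigma_c(a).
\]
The least value of $w(y)$ over $y\equiv a$ is $d^\circ+h(a)-\gamma(a)$. So $\gamma\le h$. Call a line \emph{active} if $\gamma(a)=h(a)$, and let $\alpha\ge1$ be the number of active lines. With $H=\sum_ah(a)$, summation gives
\begin{equation}\label{hz}
N+H=8m-7d^\circ,\qquad \sum_{a\not\ni c}h(a)=4(m-d^\circ+z_c).
\end{equation}

The signs $((-1)^{c\cdot v})_{c\in a}$ run through the four triples with product 1. Hence $\gamma(a)\ge|\sigma_c(a)|$, and a line with $h(a)=0$ is active. Similarly, as $u$ runs through the vectors congruent to $c$, the signs $(\ii^{u\cdot a})_{a\ni c}$ run through the four triples with a certain fixed product. Hence
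\[
\sigma_c(a)\equiv N_c\pmod2,\qquad \sum_{a\ni c}\sigma_c(a)\equiv\pm N_c\pmod4 .
\]
Call $c$ odd or even according to the parity of $N_c$, and put $L=N+H$. The following facts are immediate.
\begin{enumerate}
\item[(F1)] $\gamma(a)$ has the parity of the number of odd points on $a$, and it is positive if there is such a point.
\item[(F2)] If $c$ is even and $\gamma\le1$ on its pencil, then $4\mid N_c$.
\item[(F3)] If all points are even, then $N\equiv\sum_a\gamma(a)\pmod4$.
\item[(F4)] Active lines have $\omega(a)\equiv L\pmod2$. At least three lines have even weight, since $\omega(a)\bmod2$ is linear in $a$. Likewise, if all points are even, at least three lines have weight divisible by 4.
\item[(F5)] $h=\epsilon+2\cdot1_{\mathcal S}+4h'$, where $\epsilon\in\{0,1\}$, $h'$ is a nonnegative integer function, and $\mathcal S$ is empty, a pencil, the complement of a pencil, or the set of all lines.
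\end{enumerate}
For (F5), note that all $h(a)$ have the same parity $\epsilon$. By (\ref{hz}), $(h-\epsilon)/2$ then reduces modulo 2 to a word of the Hamming code of length 7. In particular $H\in\{0,4,6,7,8\}$ or $H\ge10$.

Subtracting $4\tau$ from every $N_c$ lowers $N$ and $L$ by $28\tau$ and every weight by $16\tau$. It leaves (\ref{inc}) and (F1)--(F5) valid. The next two lemmas use nothing else, so they apply to such \emph{reduced} values, which may include negative $N_c$.

\paragraph{Inequalities.}

\begin{lemma}\label{fano}
\textup{(a)} Suppose that $\Delta\mid N_c$ for all $c\ne c_0$. Let $a_1,a_2,a_3$ be the pencil of $c_0$. Then
\[
N\ge\min_{a\not\ni c_0}\omega(a)+\Delta\Bigl\lceil\tfrac12\sum_{l=1}^3\ce{\omega(a_l)/(2\Delta)}\Bigr\rceil .
\]
\textup{(b)} Suppose that $4\mid N_c$ for all $c\notin a_0$. Then some $c\notin a_0$ satisfies
\[
N\ge4\ce{\omega(a_0)/16}+\tfrac12\sum_{a\ni c}\omega(a).
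\]
\end{lemma}

\begin{proof}
(a) Let $a=\{c_1,c_2,c_3\}$, with $c_l\in a_l$, attain the minimum. The line $\{c_1,c_2+c_0,c_3+c_0\}$ also misses $c_0$. Comparing the two lines gives $N_{c_2}+N_{c_3}\ge\omega(a_1)/2$, and so $N_{c_2}+N_{c_3}\ge\Delta\ce{\omega(a_1)/(2\Delta)}$. Add the three inequalities of this kind, and use $N=\omega(a)+\sum_{l=1}^3N_{c_l}$.

(b) Apply (\ref{inc}) to the point off $a_0$ with the largest $N_c$.
\end{proof}

\begin{lemma}\label{list}
Let $\delta$ and $x$ be integers with $1\le\delta\le16$ and $x\ge\delta$. Suppose that every line has weight at least $\delta$ and every active line has weight at least $x$. Then at least one of the following holds.
\begin{center}
\begin{tabular}{rll}
\textup{(i)}&$L\ge4(\ce{x/4}+\ce{x/8}+\ce{x/16})$,&$4\mid L$;\\
\textup{(ii)}&$L\ge8+3x/2$,&$L$ even;\\
\textup{(iii)}&$L\ge10+x+4\ce{\delta/8}$,&$4\nmid L$;\\
\textup{(iv)}&$L\ge6+x+\delta/2+4\ce{x/16}$,&$4\mid L$;\\
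\textup{(v)}&$L\ge7+\delta+4\ce{x/8}+4\ce{x/16}$,&$L$ even;\\
\textup{(vi)}&$4L\ge32+4x+6\ce{\delta/2}$,&$L$ even;\\
\textup{(vii)}&$4L\ge40+3x+\delta+6\ce{\delta/2}$;&\\
\textup{(viii)}&$L\ge15+\delta+x/2$;&\\
\textup{(ix)}&$L\ge13+3\delta/2+4\ce{x/16}$;&\\
\textup{(x)}&$4L\ge52+2x+5\delta$;&\\
\textup{(xi)}&$4L\ge60+x+6\delta$,&with $56$ in place of $60$ if $L$ is odd.
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
We go through the forms of $h$ allowed by (F5). ``Summing'' refers to the first identity in (\ref{inc}).

\emph{Case $H=0$.} All lines are active, and $4\mid N_c$ for all $c$ by (F1) and (F2). Lemma~\ref{fano}(a) with $\Delta=4$ gives (i).

\emph{Case $H=4$.} Here $h$ vanishes except on one line $a_0$. All points are even, and $4\mid N_c$ off $a_0$. Lemma~\ref{fano}(b) gives (ii).

\emph{Case $H=6$.} Here $h=2$ on the pencil of a point $c_0$. The other four lines are active, and all points other than $c_0$ are even. Suppose that no line of the pencil is active. Then $\gamma\le1$ everywhere, so $4\mid N_c$ at every even point, and $4\nmid L$. Lemma~\ref{fano}(a) with $\Delta=4$ gives (iii). If some line of the pencil is active, then $c_0$ is even as well. If exactly one, say $a_0$, is active, then $4\mid L$ by (F3) and $4\mid N_c$ off $a_0$, so Lemma~\ref{fano}(b) gives (iv). If at least two are active, Lemma~\ref{fano}(a) with $\Delta=2$ gives $N\ge3x/2+2$, and hence (ii).

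\emph{Case $H=7$.} Here $h=1$. By (F1), no line has exactly two odd points, and the active lines are those that contain an odd point. So the odd points form a point, a line or the whole plane, and $L$ is even. For a single odd point, (F2) and Lemma~\ref{fano}(a) with $\Delta=4$ give (v). Otherwise all lines are active, and Lemma~\ref{fano}(a) with $\Delta=1$ gives $N\ge3x/2+1$, and hence (ii).

\emph{Case $H=8$.} Either $h$ vanishes on at least five lines, or it vanishes on a pencil and equals 2 elsewhere. Every point lies on a line with $h=0$, so all points are even. If $\alpha\ge4$, summing gives (vi). Otherwise the active lines form a pencil and $\gamma=0$ everywhere. Then (F2) and Lemma~\ref{fano}(a) with $\Delta=4$ give (v).

\emph{Case $H\ge10$, $\alpha\ge3$.} If $H=10$, then $h$ equals 2 on the pencil of a point $c_0$, with a further 4 on one line. Then all points other than $c_0$ are even, and $\alpha\ge3$ holds automatically. If $L$ is odd, (F4) and summing give $4N\ge3x+\delta+6\ce{\delta/2}$. The same bound holds if $L$ is even and $H=10$, since then all points are even. If $H\ge11$, we have $4L\ge44+3x+4\delta$. Each of these gives (vii).

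In the remaining cases $\alpha\le2$ and $H\ge11$.

\emph{Case $H=11$.} Here $h=5$ on a line $a_0$ and $h=1$ elsewhere. A line other than $a_0$ is active exactly when it contains an odd point, and $a_0$ can be active only if it contains one. As $1\le\alpha\le2$, there is exactly one odd point, and it lies on $a_0$. Each point off $a_0$ has $4\mid N_c$ and lies on an active line. Lemma~\ref{fano}(b) gives $N\ge4+\delta+x/2$, which is (viii).

\emph{Case $H=12$.} Since $h$ has at most two zeros, it takes the values $0,0,4$ on a pencil and equals 2 elsewhere. Let $h(a_0)=4$. Only the two lines with $h=0$ are active. Again each point off $a_0$ has $4\mid N_c$ and lies on an active line. So (viii) holds with 16 in place of 15.

\emph{Case $H\ge13$, $\alpha=2$.} Summing gives (x).

\emph{Case $H\ge13$, $\alpha=1$.} If $H\ge15$, or if $H=14$ and $L$ is odd, summing gives (xi). In the other two situations we show that the points off the active line $a_0$ are even and that $\gamma\le1$ on all other lines. Then (F2) and Lemma~\ref{fano}(b) give (ix).

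If $H=13$, then $h=3$ on the pencil of a point $c_0$ and $h=1$ elsewhere. An odd point other than $c_0$ would lie on two active lines. So $c_0$ is the only odd point, $a_0$ passes through it, and the other two lines of its pencil have $\gamma=1$.

If $H=14$ and $L$ is even, then $h=2$ everywhere, because the other forms have at least two zeros. Lines other than $a_0$ have $\gamma\le1$, so none of them has exactly two odd points. The numbers of odd points on $a_0$ and off $a_0$ are both even. Suppose that there are two odd points off $a_0$. Their line meets $a_0$ in an odd point, so $a_0$ has exactly two odd points. Joining these to an odd point off $a_0$ shows that three, and hence all four, points off $a_0$ are odd. But then all three points of $a_0$ are odd, a contradiction.
\end{proof}

\paragraph{The upper bound.}
Put $d=64j+d_r$. Put $\tau=2j$ if $r\le31$ and $\tau=2j+1$ otherwise. The entries of Table~\ref{tab} satisfy
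\[
8m-7d=L_r+28\tau,\qquad \fl{d/2}+1=\delta_r+16\tau,\qquad 16j+\nu_r=\fl{(\omega_r+16\tau-1)/2},
\]
and $\omega_r\equiv d\pmod2$. Let $x_r=\omega_r+2$, or $x_r=\delta_r+1$ in the rows with a dash.

Suppose that $R(D)>R^*(n)$. By Lemma~\ref{words}, $w(y)\ge d$ for all $y\neq0$, with strict inequality on $\Omega$, and $w(y)=d$ implies $\omega(y)\ge x_r+16\tau$. These properties persist when each zero $u_j$ is replaced by a nonzero element of $\Omega$, so the reduction above applies. Write $d^\circ=d+k$ with $k\ge0$, and subtract $4\tau$ from each $N_c$. Lemma~\ref{list} applies with $L=L_r-7k$ and $\delta=\delta_r$. If $k=0$, we take $x=x_r$. If $k\ge1$, we take the $x\in\{\delta,\delta+1\}$ that has the parity of $L$, as (F4) permits.

The right sides in Lemma~\ref{list} are nondecreasing in $\delta$ and $x$. For $k=0$ it is therefore enough to test the following triples $(L,\delta,x)$. Every other row has, compared with one of these, the same $L$ and no smaller $\delta$ and $x$, or else it has $L\in\{0,4,28\}$ and is covered by $L=8$ or $L=32$.
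\begin{gather*}
(8,1,2),\ (12,1,6),\ (16,1,10),\ (20,1,18),\ (20,3,10),\ (24,5,18),\ (24,7,14),\\
(32,9,18),\ (36,13,18),\ (14,2,6),\ (18,2,10),\ (18,4,8),\ (22,2,18),\ (22,4,10),\\
(26,6,18),\ (26,8,14),\ (30,10,18),\ (30,12,16),\ (34,10,18),\ (38,14,22),\\
(17,1,7),\ (17,3,5),\ (21,5,9),\ (25,7,13),\ (29,9,13),\ (33,13,17),\ (37,15,21).
\end{gather*}
Substitution shows that (i)--(xi) all fail, with four exceptions: (ii) holds for $(36,13,18)$; (vi) and (vii) hold for $(22,4,10)$; (vi), (vii) and (viii) hold for $(34,10,18)$; and (vii) holds for $(17,1,7)$.

For $k\ge1$, note that every row has $L_r\le19+3\delta_r/2$, while each of (ii)--(xi) requires $L\ge8+3\delta/2$. So these inequalities fail for $k\ge2$. Inequality (i) needs $4\mid L_r-7k$, and hence $k\ge2$. For $\delta_r$ in the ranges 1--4, 5--8, 9--12 and 13--16, we have $L_r-14\le8,12,20,24$, respectively, whereas (i) requires $L\geq 12,16,24,28$. So (i) fails too. For $k=1$, substitution leaves only (vii), for the triples $(13,1,1)$ and $(15,2,3)$.

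We exclude the six exceptional triples by returning to the cases of Lemma~\ref{list} that produce the inequalities concerned.

\emph{$(13,1,1)$ and $(15,2,3)$.} The bound $4N\ge3x+\delta+6\ce{\delta/2}$ forces $H=10$, with $N=3$ and $N=5$, respectively. All points other than $c_0$ are even, so Lemma~\ref{fano}(a) with $\Delta=2$ gives $N\ge\delta+4$. This is false in both cases.

\emph{$(17,1,7)$.} The same bound forces $H=10$ and $N=7$, with weights $7,7,7,1,2,2,2$. The three lines of even weight form a pencil, and any two of the other lines meet on one of these three. By (\ref{inc}), the three intersection points of the lines of weight 7 have $N_c=-1$. But $H=10$ allows at most one odd point.

\emph{$(36,13,18)$.} When (ii) arises from $H=6$ or $H=7$, we have $\alpha\ge6$ and $N\le30$, whereas summing gives $4N\ge121$. If $H=4$, then $N=32$, and $\gamma(a_0)\in\{0,4\}$ by (F3). If $\gamma(a_0)=4$, the line $a_0$ is active and Lemma~\ref{fano}(b) gives $N\ge35$. If $\gamma(a_0)=0$, all $N_c$ are multiples of 4. The active lines then have weight at least 20, and Lemma~\ref{fano}(b) gives $N\ge34$.

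\emph{$(34,10,18)$.} If $H=8$ or $H=10$, all points are even. By (F4), three weights exceed their lower bounds 10 or 18 by at least 2. Summing gives $4N\ge108$ and $4N\ge100$, whereas $N=26$ and $N=24$, respectively. If $H\ge11$ and $\alpha\ge3$, then $4N\ge94$ and $N\le23$, which is impossible. Finally, (viii) can arise only from $H=11$, and then $N=23$. Each point off $a_0$ lies on two lines with no odd point. These have odd weight, hence weight at least 11, and Lemma~\ref{fano}(b) gives $N\ge24$.

\emph{$(22,4,10)$.} Suppose that $H=8$, so that $4N=56$. Summing shows that $\alpha=4$. So $h$ vanishes on the pencil of a point $c_0$, and $4\mid N_{c_0}$. By (\ref{inc}), $N_{c_0}\le-1$. Hence $N_{c_0}\le-4$, and the weights on the pencil add up to at least 36. Then $4N\ge36+10+12>56$, a contradiction.

Suppose that $H\ge10$. Summing forces $H=10$, $N=12$ and $\alpha=3$. The active lines are the three lines with $h=0$, and all points are even. The lines of the pencil of $c_0$ have $h=2$ and are not active, so $4\mid N_{c_0}$ by (F2). Their weights add up to a number between 12 and 14. Then (\ref{inc}) gives $5\le N_{c_0}\le6$, a contradiction.

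This proves that $R_3(n)\le R^*(n)$.

\paragraph{Designs attaining the bound.}
Let $n\ge60$, so that $j\ge1$, and write $L=L_r$. For each type we specify $h$ and reduced values $N_c$ with $N+H=L$. The actual values are $N_c+4\tau$.

Each point has four possible sign triples $(\ii^{u\cdot a})_{a\ni c}$, and we distribute its vectors among them as evenly as possible. This gives $\sigma_c=0$ if $4\mid N_c$, and $|\sigma_c|=1$ if $N_c$ is odd. If $N_c\equiv2\pmod4$, two triples occur once more than the others. We can choose them so that $\sigma_c$ equals $2$ or $-2$, as we please, on a prescribed line through $c$, and equals $0$ on the other two.

Fix a point $c_0$ and a line $a_0\not\ni c_0$. Let $S_3$ be a triangle whose sides miss $c_0$, and let $S_6$ be the set of all points other than $c_0$. Values not mentioned below are zero.

\begin{description}
\item[Type A.] Take $h=0$. For $L=12,16,24,28$, put $N_c=4$ on a triangle, on the complement of a line, on six points and on seven points, respectively. The least weights are $4,8,12,16$. For $L=0$ put all $N_c=0$. For any other $L$, start from the next lower of these five values and add the difference to one $N_c$.

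\item[Type B.] Take $h(a_0)=4$. Put $N_c=4$ off $a_0$. On $a_0$ use three even numbers, as equal as possible, with sum $L-20$. One or three of them are congruent to 2 modulo 4. Place their nonzero $\sigma_c$ on $a_0$, with negative product, so that $\gamma(a_0)=2$. Then $a_0$ is not active and has weight 16. For $L=14,18,22,26,30,34,38$, the other lines have least weight $4,6,8,12,14,16,20$.

\item[Type C.] Take $h=2$ on the pencil of $c_0$. If $\delta_r\le8$, put $N_c=4$ on $S_3$ and $N_{c_0}=L-18$. Otherwise put $N_c=4$ on $S_6$ and $N_{c_0}=L-30$. The lines of the pencil have $\gamma=1$ and weight 8 or 16, respectively. The other lines are active, with least weight $L-14$ or $L-18$.

\item[Type P.] Take $h=1$. If $\omega_r=8$, put $N_c=4$ on $S_3$ and $N_{c_0}=L-19$. If $\omega_r=16$, put $N_c=4$ on $S_6$ and $N_{c_0}=L-31$. The lines through $c_0$ are active and have weight $\omega_r$. The other lines have $\gamma=0$ and least weight $L-15$ or $L-19$, respectively.

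\item[Type T.] Take $h=2$ on the pencil of $c_0$ and $h(a_0)=4$. Put $N_{c_0}=1$, and put $N_c=2$ on $a_0$ with $\gamma(a_0)=2$ as in type B. The line $a_0$ has weight 1 and the lines through $c_0$ have weight 4. Only the other three lines are active, and they have weight 5.
\end{description}

In each case $\gamma\le h$. In the rows with a dash, all weights are at least $\delta_r-1$. In the other rows, all weights are at least $\delta_r$ and the active lines have weight at least $\omega_r$. The reduced $N_c$ are at least $-7$ when $r\le31$, and at least $-11$ otherwise. So all actual values $N_c+4\tau$ are positive, which makes the design unnested.

Finally, put
\[
z_c=d-m+\tfrac14\sum_{a\not\ni c}h(a).
\]
These are integers. We have $m-d=r-d_r-j\le1$, and equality occurs only in rows of type P or T. For those types $\sum_{a\not\ni c}h(a)\ge4$ at every point. Hence $z_c\ge0$. The total number of vectors is $(N+28\tau)+7(d-m)+H=m$. The seven sums in (\ref{hz}) determine a function on the lines, so $m-d-\sum_cz_c(-1)^{c\cdot a}$ is the prescribed $h(a)$.

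It follows that $w(y)\ge d$ for $y\notin\Omega$, with equality only on active lines. For nonzero $y\in\Omega$ we have $w(y)\ge d$ in the rows with a dash, and $w(y)>d$ in the others. Lemma~\ref{words} gives $R(D)\ge R^*(n)$. \qed

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Baumert, L. D. and McEliece, R. J. (1973). A note on the Griesmer bound. \emph{IEEE Trans. Inform. Theory} \textbf{19} 134--135.

Chen, J. and Wu, C. F. J. (1991). Some results on $s^{n-k}$ fractional factorial designs with minimum aberration or optimal moments. \emph{Ann. Statist.} \textbf{19} 1028--1041.

Deng, L.-Y. and Tang, B. (1999). Generalized resolution and minimum aberration criteria for Plackett--Burman and other nonregular factorial designs. \emph{Statist. Sinica} \textbf{9} 1071--1082.

Griesmer, J. H. (1960). A bound for error-correcting codes. \emph{IBM J. Res. Develop.} \textbf{4} 532--542.

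Hammons, A. R., Kumar, P. V., Calderbank, A. R., Sloane, N. J. A. and Sol\'e, P. (1994). The $Z_4$-linearity of Kerdock, Preparata, Goethals, and related codes. \emph{IEEE Trans. Inform. Theory} \textbf{40} 301--319.

K\"orner, T. and Kurz, S. (2023). Lengths of divisible codes with restricted column multiplicities. arXiv:2303.17172.

Mukerjee, R. and Tang, B. (2013). A complementary set theory for quaternary code designs. \emph{Ann. Statist.} \textbf{41} 2768--2785.

Phoa, F. K. H. (2012). A code arithmetic approach for quaternary code designs and its application to $(1/64)$th-fractions. \emph{Ann. Statist.} \textbf{40} 3161--3175.

Phoa, F. K. H., Mukerjee, R. and Xu, H. (2012). One-eighth- and one-sixteenth-fraction quaternary code designs with high resolution. \emph{J. Statist. Plann. Inference} \textbf{142} 1073--1080.

Phoa, F. K. H. and Xu, H. (2009). Quarter-fraction factorial designs constructed via quaternary codes. \emph{Ann. Statist.} \textbf{37} 2561--2581.

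Solomon, G. and Stiffler, J. J. (1965). Algebraically punctured cyclic codes. \emph{Information and Control} \textbf{8} 170--179.

Tang, B. and Deng, L.-Y. (1999). Minimum $G_2$-aberration for nonregular fractional factorial designs. \emph{Ann. Statist.} \textbf{27} 1914--1926.

Tang, H. C. and Suprijanto, D. (2026). New optimal linear codes over $Z_4$. arXiv:2608.12414.

Ward, H. N. (1998). Divisibility of codes meeting the Griesmer bound. \emph{J. Combin. Theory Ser. A} \textbf{83} 79--93.

Xu, H. and Wong, A. (2007). Two-level nonregular designs from quaternary linear codes. \emph{Statist. Sinica} \textbf{17} 1191--1213.

Zhang, R., Phoa, F. K. H., Mukerjee, R. and Xu, H. (2011). A trigonometric approach to quaternary code designs with application to one-eighth and one-sixteenth fractions. \emph{Ann. Statist.} \textbf{39} 931--955.

\endgroup
\end{document}
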